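# A shortest-path tree proof for uncapacitated robust lot-sizing with perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract** Nace, Poss and Santos bound multi-stage robust lot-sizing problems from below by dropping the non-anticipativity constraints. Their main result is that, without capacities and with non-negative costs and demands, this relaxation is tractable in three cases. If setups are absent, or if they are adjustable, it is a compact linear program for every uncertainty polytope. If setups are fixed in advance, it reduces to $O(n^2)$ shortest path problems for $n$ periods, provided that the polytope is the budgeted one and the deviation matrix is diagonal. We give a short, self-contained proof of all three statements, backlogging included. It rests on one observation: for given setups, a single shortest-path tree serves every scenario optimally, and its branches are intervals of periods. The budget is then handled by an inequality between real numbers. We use no minimax theorem, total unimodularity or linear programming duality, and we quote no result on lot-sizing.

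**Keywords** robust optimization · perfect information · lot-sizing problem · shortest-path tree

## 1 Introduction

A production planner who faces uncertain demands can base each decision only on the demands already observed. The resulting multi-stage robust problems are usually approximated, from above by affine decision rules (Ben-Tal et al, 2004) and from below by their dual version (Kuhn et al, 2011). Nace et al (2017) obtain another lower bound by letting the planner see the whole scenario. Their work was later published as Santos et al (2018). All statement numbers and comparisons of proofs below refer to the 2017 preprint.

The main result of Nace et al (2017) is the tractability of this *perfect information* bound for the uncapacitated problem with non-negative costs and demands. Their Theorems 1 and 4 give linear programs, valid for any uncertainty polytope, when setups are absent or adjustable. Their Theorem 3, which has the longest proof, treats non-adjustable setups under the budgeted polytope of Bertsimas and Sim (2004) with a diagonal deviation matrix. They also show that non-adjustable setups make the problem $\mathcal{NP}$-hard for general polytopes, a separate fact that we do not revisit.

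The proof of their Theorem 3 has three stages. First, the adjustable variables are eliminated through an assignment formulation, total unimodularity and von Neumann's minimax theorem. Second, the assignment problem is turned into a path problem by a reformulation quoted from Pochet and Wolsey (2006). Third, the theorem of Bertsimas and Sim (2003) is extended, along the lines of Bougeret et al (2016), to parameters shared by several binary variables. This stage dualizes a linear program, linearizes the outcome, and refers to Bertsimas and Sim (2003) for the end of the argument. Backlogging is added afterwards in outline. Their Theorem 4 relies on a dynamic program that is also quoted.

Our contribution is a simpler proof of these three theorems. The statements and algorithms remain those of Nace et al (2017). We fix the setups and take a shortest-path tree in the production network. The tree does not depend on the demands, which replaces the first stage. Its branches are intervals, which replaces the second stage and the quoted dynamic program, and covers backlogging at once. We then bound the adversary's gain against one fixed solution, period by period. Since no binary variables appear at that point, there is nothing to linearize, and the extension in the third stage is not needed.

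The ingredients are classical. The decomposition of a plan into intervals is due to Wagner and Whitin (1958) and, with backlogging, to Zangwill (1969). Zangwill uses the same network as we do, but argues from the extreme flows for a given demand vector. That the best production period for a demand does not depend on the scenario is observed in Lemma 1 of Nace et al (2017); see Zhang (2011) for a related two-stage model with a regret objective. Shortest-path trees and node potentials are textbook tools (Ahuja et al, 1993). The threshold inequality of our Lemma 2 is known (Ogryczak and Tamir, 2003; Bertsimas and Sim, 2003), and enumerating thresholds is standard in robust and $k$-sum optimization (Bertsimas and Sim, 2003; Puerto et al, 2017). We prove everything that we use.

Section 2 defines the problems. Section 3 proves the tree lemma and derives the three theorems from it. Section 4 concludes.

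## 2 Problem description

### 2.1 Deterministic model

Let $H=\{1,\dots,n\}$ be the set of periods. Period $l$ has a demand $d_l\ge0$, a setup cost $g_l\ge 0$, and unit costs $c_l,h_l,p_l\ge0$ for production, holding and backlogging. We write $x_l$ for the production in period $l$, and $s_l$ and $r_l$ for the stock and backlog at its end. For a setup vector $y\in\{0,1\}^n$, the least cost of a plan is

$$
\begin{aligned}
V(y,d)=\min\quad&\sum_{l\in H}(g_ly_l+c_lx_l+h_ls_l+p_lr_l)\\
\text{s.t.}\quad&x_l+s_{l-1}+r_l-s_l-r_{l-1}=d_l&&\forall l\in H,\\
&x_l\le My_l&&\forall l\in H,\\
&x,s,r\ge0,\quad s_0=r_0=r_n=0,
\end{aligned}\tag{1}
$$

with $V(y,d)=+\infty$ if no plan exists. The problem is uncapacitated, meaning that $M$ is at least the total demand of every vector $d$ considered. Nace et al (2017) index the stock by the start of the period. Indexing it by the end makes (1) agree with their cumulative costs, recalled in (3).

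### 2.2 Robust model with perfect information

The demand is an affine function $d(\xi)=\bar d+\hat D\xi$ of a scenario $\xi$ in a non-empty compact set $\Xi\subset\mathbb R^n$. Throughout, $d(\xi)\ge0$ for all $\xi\in\Xi$. We also set aside the trivial case where $d$ vanishes on all of $\Xi$, in which all optimal costs are zero. For a real $\Gamma>0$, the budgeted polytope is

$$
\Xi_\Gamma=\Big\{\xi\in[-1,1]^n \;\Big|\; \sum_{l\in H}|\xi_l|\le\Gamma\Big\}.
$$

Under perfect information, $x$, $s$ and $r$ are chosen separately for each scenario. There are three variants. Problem $\mathcal{PI}_0$ has no setups, that is, $g=0$ and $y=\mathbf 1$. In $\mathcal{PI}_1$, one vector $y$ must serve all scenarios. In $\mathcal{PI}$, the vector $y$ may depend on the scenario. Their optimal costs are

$$
\begin{aligned}
opt(\mathcal{PI}_0)&=\max_{\xi\in\Xi}V(\mathbf 1,d(\xi)),\\
opt(\mathcal{PI}_1)&=\min_{y}\max_{\xi\in\Xi}V(y,d(\xi)),\\
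opt(\mathcal{PI})&=\max_{\xi\in\Xi}\min_{y}V(y,d(\xi)).
\end{aligned}\tag{2}
$$

## 3 Solving the problem with perfect information

A plan is a flow in the network formed by the periods and a source $\sigma$, with the following arcs:

- $\sigma\to l$, of length $c_l$, carrying $x_l$;
- $l\to l+1$, of length $h_l$, carrying $s_l$, for $l<n$;
- $l+1\to l$, of length $p_l$, carrying $r_l$, for $l<n$.

By (1), the net inflow at each period $l$ is at least $d_l$. (It equals $d_l$, except for a possible surplus $s_n$ at period $n$.) The unique simple path from $\sigma$ to $l$ that starts with the arc $\sigma\to k$ has length

$$
w_{kl}=c_k+\sum_{t=k}^{l-1}h_t+\sum_{t=l}^{k-1}p_t.\tag{3}
$$

A *schedule* $Q$ is a partition of $H$ into intervals, with one marked period in each interval. We encode the interval $\{i+1,\dots,j\}$ with mark $k$ by the triple $(i,k,j)$, and we set

$$
C(Q,d)=\sum_{(i,k,j)\in Q}\Big(g_k+\sum_{l=i+1}^{j}w_{kl}d_l\Big).
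$$

Let $G$ be the acyclic digraph on the nodes $0,\dots,n$ that has one arc from $i$ to $j$ for each triple $(i,k,j)$ with $0\le i<k\le j\le n$. Schedules are exactly the paths from $0$ to $n$ in $G$.

**Lemma 1**

*(i) For each schedule $Q$ there is a vector $y$ such that $V(y,d)\le C(Q,d)$ for all $d\ge0$.*

*(ii) For each $y\ne0$ there is a schedule $Q$ such that $V(y,d)\ge C(Q,d)$ for all $d\ge0$.*

*Proof* (i) Set up in the marked periods, and send each $d_l$ along the simple path from $\sigma$ through the mark of its interval.

(ii) Delete the arcs $\sigma\to k$ with $y_k=0$. Let $\pi_l\ge0$ be the distance from $\sigma$ to $l$, with $\pi_\sigma=0$, and take a shortest-path tree rooted at $\sigma$. (To grow one, repeatedly add an arc that leaves the current tree and lies on a shortest path from $\sigma$.) Arcs that avoid $\sigma$ join consecutive periods, so the descendants of a child $k$ of $\sigma$, including $k$, form an interval. Marking $k$ in it, we obtain a schedule $Q$. Its marks satisfy $y_k=1$, and $\pi_l=w_{kl}$ for every $l$ in the interval of $k$.

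Now consider any $d\ge0$ and any plan with setups $y$. Every remaining arc $a\to b$ has length at least $\pi_b-\pi_a$. Multiplying by the flows and summing, we see that the plan costs at least

$$
\sum_{k\in H}g_ky_k+\sum_{l\in H}\pi_l\cdot(\text{net inflow at }l)\;\ge\;\sum_{k\in H}g_ky_k+\sum_{l\in H}\pi_ld_l\;\ge\;C(Q,d).\qquad\square
$$

Since $y$ in (i) and $Q$ in (ii) are chosen before $d$, schedules can replace setup vectors on either side of the maximum in (2).

**Corollary 1** *We have*

$$
opt(\mathcal{PI}_1)=\min_Q\max_{\xi\in\Xi}C(Q,d(\xi)),\qquad opt(\mathcal{PI})=\max_{\xi\in\Xi}\min_QC(Q,d(\xi)).
$$

*Proof* Part (i) gives "$\le$" in both equalities, and part (ii) gives "$\ge$" once $y=0$ is excluded. That vector is feasible only for zero demand, so it is infeasible in $\mathcal{PI}_1$. In $\mathcal{PI}$, scenarios with zero demand can be ignored on both sides. Indeed, $\min_yV$ and $\min_QC$ are at most $\min_kg_k$ in those scenarios, and at least $\min_kg_k$ in all others. $\square$

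### 3.1 No setup

Let $\omega_l=\min_{k\in H}w_{kl}$.

**Theorem 1 (Nace et al, 2017, Theorem 1)** *We have $opt(\mathcal{PI}_0)=\max_{\xi\in\Xi}\sum_{l\in H}\omega_ld_l(\xi)$.*

*Proof* Lemma 1(ii) gives $V(\mathbf 1,d)\ge\sum_l\omega_ld_l$. As $g=0$, sending each demand along a shortest path attains this bound. $\square$

### 3.2 Non-adjustable setup

We write $t^+=\max(t,0)$.

**Lemma 2** *For all $a\in\mathbb R^n$ and $\theta\ge0$,*

$$
\max_{\xi\in\Xi_\Gamma}\sum_{l\in H}a_l\xi_l\le\Gamma\theta+\sum_{l\in H}(|a_l|-\theta)^+,
$$

*and equality holds for some $\theta\in\{0,|a_1|,\dots,|a_n|\}$.*

*Proof* Sum over $l$ the inequality $a_l\xi_l\le\theta|\xi_l|+(|a_l|-\theta)^+$, which holds because $|\xi_l|\le1$.

For equality, give each $\xi_l$ the sign of $a_l$. If $\Gamma>n$, take $\theta=0$ and all $|\xi_l|=1$. Otherwise, renumber so that $|a_1|\ge\dots\ge|a_n|$, and let $m=\lceil\Gamma\rceil$ and $\theta=|a_m|$. Take $|\xi_l|=1$ for $l<m$, $|\xi_m|=\Gamma-m+1$, and $\xi_l=0$ for $l>m$. In both cases each summed inequality is tight and $\theta\sum_l|\xi_l|=\Gamma\theta$. $\square$

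**Theorem 2 (Nace et al, 2017, Theorem 3)** *Suppose that $\Xi=\Xi_\Gamma$ and $\hat D=\operatorname{diag}(\hat d_1,\dots,\hat d_n)$. Let $\Theta=\{0\}\cup\{w_{kl}|\hat d_l| : k,l\in H\}$. For $\theta\in\Theta$, give the arc $(i,k,j)$ of $G$ the length*

$$
g_k+\sum_{l=i+1}^{j}\Big(w_{kl}\bar d_l+(w_{kl}|\hat d_l|-\theta)^+\Big),
$$

*and let $L_\theta(Q)$ be the resulting length of the path $Q$. Then*

$$
opt(\mathcal{PI}_1)=\min_{\theta\in\Theta}\Big(\Gamma\theta+\min_QL_\theta(Q)\Big).\tag{4}
$$

*Hence $\mathcal{PI}_1$ is solved by at most $n^2+1$ shortest path computations in an acyclic digraph with $n+1$ nodes.*

*Proof* Fix a schedule $Q$, and let $a_l=w_{kl}\hat d_l$, where $k$ is the mark of the interval containing $l$. Then $C(Q,d(\xi))=C(Q,\bar d)+\sum_la_l\xi_l$. Every $|a_l|$ belongs to $\Theta$, so Lemma 2 gives

$$
\max_{\xi\in\Xi_\Gamma}C(Q,d(\xi))=\min_{\theta\in\Theta}\big(\Gamma\theta+L_\theta(Q)\big).
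$$

Minimizing over $Q$ and applying Corollary 1 yields (4). If $(\theta,Q)$ attains the minimum in (4), the plans built from $Q$ in Lemma 1(i) form an optimal solution. $\square$

The digraph has the same $n+1$ nodes as the one in the original proof. It becomes simple if, for each $\theta$, we keep only the shortest among parallel arcs.

### 3.3 Adjustable setup

Here the adversary maximizes the length of a shortest path. Given Corollary 1, we finish as Nace et al (2017) do, by expressing this length through node potentials.

**Theorem 3 (Nace et al, 2017, Theorem 4)** *We have*

$$
\begin{aligned}
opt(\mathcal{PI})=\max\quad&u_n\\
\text{s.t.}\quad&u_j\le u_i+g_k+\sum_{l=i+1}^{j}w_{kl}d_l(\xi)&&\forall\,0\le i<k\le j\le n,\\
&u_0=0,\quad\xi\in\Xi.
\end{aligned}\tag{5}
$$

*If $\Xi$ is a polytope given by linear inequalities, then (5) is a linear program with $O(n^3)$ constraints besides those of $\Xi$.*

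*Proof* Fix $\xi$. Summing the constraints along a path $Q$ gives $u_n\le C(Q,d(\xi))$. Conversely, give the arc $(i,k,j)$ the length $g_k+\sum_{l=i+1}^jw_{kl}d_l(\xi)$, and let $u_j$ be the distance from $0$ to $j$ in $G$. This vector is feasible and satisfies $u_n=\min_QC(Q,d(\xi))$. Maximizing over $\xi$ and applying Corollary 1 gives (5). The constraints are linear because $d$ is affine. $\square$

The index ranges in (5) are those of recursion (26) in Nace et al (2017). The program printed in their Theorem 4 starts the sum at $l=i$ and omits $i=0$. We read these as misprints, since the first would charge period $i$ twice and the second would leave $u_n$ unbounded.

## 4 Concluding remarks

Lemma 1 is the only part of the proof that concerns lot-sizing. After it, problem $\mathcal{PI}_1$ is a min-max over the paths of $G$, and $\mathcal{PI}$ is the corresponding max-min. The budget and the diagonal assumption are used only to evaluate the worst case of one fixed path in Theorem 2.

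The usual device of splitting an interval at its production period also applies. Add a node $k'$ for each $k\in H$. Replace the arcs of $G$ by arcs $i\to k'$ for $i<k$, which account for $g_k$ and the periods $i+1,\dots,k$, and arcs $k'\to j$ for $j\ge k$, which account for the periods $k+1,\dots,j$. Paths from $0$ to $n$ are still schedules, with the same lengths. There are now only $n(n+1)$ arcs, and for each $\theta$ their lengths follow from running sums in $O(n^2)$ operations. Under the assumptions of Theorem 2, problem $\mathcal{PI}_1$ is thus solved in $O(n^4)$ arithmetic operations. Likewise, (5) can be written with $O(n^2)$ constraints besides those of $\Xi$.

The argument does need the absence of capacities. With them, the best route for one demand depends on the other demands, and a single tree need no longer serve all scenarios.
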